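# Sharp Rates and Limit Laws for Monte-Carlo Graph Search with Power Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

GS-Power-UCT is a Monte-Carlo planner that merges equal states at equal depth. Tran, Mai, Ta and Dam proved that its root error after $n$ simulations is $O(n^{-1/2})$ for each fixed MDP and each fixed finite power $p$. We determine the error of the same algorithm, under the same assumptions, for every $p\in[1,\infty]$. For a fixed horizon and fixed branching bounds, its worst-case error is $\Theta(n^{-1/2}+\min\{n^{-1/4},1/p\})$, and we also obtain the sharp dependence on the smallest action gap. Thus a fixed finite power has worst-case rate $n^{-1/4}$, while the max backup attains the minimax rate $n^{-1/2}$. We then identify the limit law of the rescaled error on every instance, including instances with tied actions. For finite $p$, it shows that graph search is asymptotically never worse than an independently run tree search, and can be better by a factor exponential in the horizon. Finally, a modified backup has asymptotic error constant at most $1/((1-\gamma)\sqrt{2\pi})$ on every instance, and no planner can guarantee less.

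## 1 Introduction

Monte-Carlo Tree Search (MCTS) plans by running a bandit rule at each node of a growing search tree [2]. The payoffs seen by a node drift while its descendants learn, which makes the method hard to analyze. Shah et al. [3] obtained convergence rates by using polynomial exploration bonuses. Dam et al. [5] extended these rates to stochastic transitions and to the power mean backup of [4].

A tree stores a state once for every path that reaches it, and graph search removes this duplication [6]. Tran et al. [1] combined graph search with power means in GS-Power-UCT. Their main result, Theorem 1 of [1], is
$$
\mathbb E\,|\widehat V_n-\widetilde V(s_0,0)|=O(n^{-1/2})
$$
for every fixed instance and every fixed $p<\infty$, where $\widetilde V(s_0,0)$ is the finite-horizon value of the root.

The exponent $1/2$ cannot be improved, since the problem includes estimating a Bernoulli mean. The theorem nevertheless leaves three questions open. First, it excludes $p=\infty$, which is the value selected on four of the five benchmarks in [1]. Second, its constant depends on the action gaps, the node values and $p$, so it gives no rate over a class of MDPs. Third, it has the same form as the bound for trees, so it does not show that merging reduces the error. We answer all three.

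**Contributions.**

1. **Sharp finite-time rate.** We prove matching upper and lower bounds, jointly in the budget, the power $p\in[1,\infty]$ and the smallest gap (Theorem 1). The rate $n^{-1/2}$ holds uniformly over MDPs exactly when $p$ is at least of order $\sqrt n$. The upper bound has stretched-exponential tails, in place of the polynomial tails of [1].

2. **Exact limit.** We find the limit law of the rescaled root error and prove convergence of all moments (Theorem 2). For finite $p$ the law is Gaussian, with closed-form mean and variance (Corollary 1).

3. **Graph versus tree.** We compare the errors of the two independently run algorithms and compute the gain from merging (Theorem 3).

4. **Optimal constant.** The limit law contains a factor $\binom{2h}{h}$ in the variance from depth $h$, and a bias that grows as the gaps shrink. We remove both by changing only the backup. The resulting bound on the asymptotic constant is optimal among all planners (Theorem 4).

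## 2 Preliminaries

### 2.1 Markov Decision Process

The MDP has discount $\gamma\in[0,1)$, at most $K$ actions per state, and at most $M$ successors per action. Rewards lie in $[0,1]$, and we put $L=1/(1-\gamma)$. An evaluator called at a state $s$ returns a sample in $[0,L]$ with mean $V_0(s)$. It returns zero at terminal states. Appendix A states the sampling assumptions.

### 2.2 Truncated Values and Action Gaps

Fix a horizon $H\ge1$ and a nonterminal root $o=(s_0,0)$. A *node* is a reachable pair $v=(s,h)$, and $h(v)=h\le H$ is its depth. A node is a *leaf* if $h=H$ or $s$ is terminal, and is *internal* otherwise. Write $P(w\mid v,a)$ for the probability of the child $w$, and $r(v,a)$ for the mean reward.

At a leaf put $V_v=V_0(s)$. At an internal node put
$$
Q_{v,a}=r(v,a)+\gamma\sum_wP(w\mid v,a)V_w,\qquad V_v=\max_aQ_{v,a},\qquad \Delta_{v,a}=V_v-Q_{v,a}.
$$
The target of the search is $V_o=\widetilde V(s_0,0)$.

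For $\Delta\in[0,1]$, let $\mathfrak M_\Delta$ be the class of instances with parameters $H,K,M,\gamma$ in which every positive gap is at least $\Delta$. Tied optimal actions are allowed. The class $\mathfrak M_0$ contains all instances, and each instance lies in $\mathfrak M_\Delta$ for some $\Delta>0$.

## 3 Graph-Based Stochastic Power-UCT

### 3.1 Selection and Backup

We recall Algorithm 1 of [1], with the tuning used in its main theorem. A simulation follows one path from the root and then updates that path in reverse order. Let $\widehat V_v(T)$ be the value that $v$ stores and returns after its $T$-th visit, counting visits from all parents. The root estimate is $\widehat V_n=\widehat V_o(n)$.

**Evaluation.** A visit to a leaf draws an evaluator sample and returns the mean of all samples drawn there. The first visit to a nonroot internal node returns one evaluator sample and selects no action.

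**Selection.** Let $N_{v,a}(T)$ count the selections of $a$ during the first $T$ visits to $v$. Then $\sum_aN_{v,a}(T)=T-\iota$, where $\iota=0$ at the root and $\iota=1$ elsewhere. Untried actions are selected first. Afterwards, visit $T+1$ selects a maximizer of
$$
I_{v,a}(T)=\widehat Q_{v,a}(N_{v,a}(T))+C\,\frac{T^{1/4}}{N_{v,a}(T)^{1/2}},\qquad C>0, \tag{1}
$$
with ties broken arbitrarily.

**Backup.** Suppose the $i$-th use of $(v,a)$ gives reward $R_i$ and child $w_i$, and that this child returns $U_i$. The *averaged backup* is
$$
\widehat Q_{v,a}(k)=\frac1k\sum_{i\le k}(R_i+\gamma U_i). \tag{2}
$$
The node value is
$$
\widehat V_v(T)=\Big(\sum_a\frac{N_{v,a}(T)}{T}\,\widehat Q_{v,a}(N_{v,a}(T))^p\Big)^{1/p}. \tag{3}
$$
For $p=\infty$ it is the largest action estimate. Untried actions have estimate zero, and all estimates lie in $[0,L]$.

### 3.2 A Refreshed Variant

The *refreshed backup* replaces each $U_i$ in (2) by the value most recently returned to $(v,a)$ by the child $w_i$. It stores one count and one value per edge, needs $O(1)$ work per update, and changes only the current path. Backups of this kind are known [10, 11, 12].

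We write **GS-Power-UCT-R** for the algorithm that keeps the rule (1), uses the refreshed backup, and uses in (3) the count-dependent power
$$
p(T)=1+\frac{\sqrt T}{\log(eT)}. \tag{4}
$$

## 4 Theoretical Analysis

Write $e_v(T)=\widehat V_v(T)-V_v$ and $e_{v,a}(k)=\widehat Q_{v,a}(k)-Q_{v,a}$. We omit $v$ when it is fixed. The letter $c$ denotes a positive constant that depends only on $H,K,M,\gamma,C$ and may change between occurrences. In particular, $c$ does not depend on $n$, $p$, the gaps, the values or the transition probabilities. All proofs are in Appendix B.

### 4.1 A Gap-Free Count Lemma

The difficulty with large $p$ is that a rarely selected action can determine the node value. Part (iii) of the following deterministic lemma rules this out.

**Lemma 1 (Action counts).** *Fix an internal node, a count $T\ge4K$ and a number $A\ge1$. Suppose that $|e_a(k)|\le Ak^{-1/4}$ for all actions $a$ and all $1\le k\le N_a(T)$. Then, for every $a$:*

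*(i) $N_a(T)^{-1/2}\le c\,(\Delta_aT^{-1/4}+A^2T^{-1/2})$;*

*(ii) $\Delta_a^2\,(N_a(T)-1)\le cA^4T^{1/2}$;*

*(iii) if $\Delta_a=0$ or $\widehat Q_a(N_a(T))\ge V$, then $N_a(T)\ge T/(cA^4)$.*

### 4.2 Main Result: The Sharp Root Rate

Put $\delta_n=\max\{\Delta,n^{-1/4}\}$ and
$$
\rho_{p,\Delta}(n)=\frac1{\sqrt n}\Big(1+\frac1{\max\{\delta_n,\;p\,\delta_n^2\}}\Big), \tag{5}
$$
with $1/\infty=0$.

**Theorem 1 (Sharp finite-time rate).** *Run GS-Power-UCT with any $p\in[1,\infty]$ and either backup. For every instance in $\mathfrak M_\Delta$, every $n\ge1$ and every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$
|\widehat V_n-V_o|\le c\,\rho_{p,\Delta}(n)\,\big(\log(e/\eta)\big)^{8^H/2}. \tag{6}
$$
*If $K\ge2$, then*
$$
c^{-1}\rho_{p,\Delta}(n)\le\sup_{\mathfrak M_\Delta}\mathbb E|\widehat V_n-V_o|\le c\,\rho_{p,\Delta}(n). \tag{7}
$$

Since $\rho_{p,\Delta}(n)\le(1+1/\Delta)n^{-1/2}$, this implies Theorem 1 of [1], now with one constant for all $p\in[1,\infty]$. Without a gap condition the rate is
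$$
\rho_{p,0}(n)=n^{-1/2}+\min\{n^{-1/4},1/p\}.
$$
Hence accuracy $\varepsilon$ on all instances takes $\Theta(\varepsilon^{-4})$ simulations with a fixed finite power, and $\Theta(\varepsilon^{-2})$ with the max backup. The latter is optimal for any planner that queries the root once per simulation, because estimating a Bernoulli mean already takes that many samples.

### 4.3 The Limit Law

Let $\mathcal A_v^\star$ be the set of optimal actions at $v$, and let $m_v=|\mathcal A_v^\star|$. Let $\mu$ be the policy that is uniform on $\mathcal A_v^\star$. Write $q_v$ for the probability that $\mu$ visits $v$, and put $q_{v,a}=q_v\mu(a\mid v)$. A node or pair is *active* if this probability is positive.

Let $j$ range over the leaves and the internal pairs $(v,a)$, where a pair has the depth of its node. For a leaf, let $\sigma_j^2$ be the variance of an evaluator sample. For a pair, let it be the variance of $R_1+\gamma V_{w_1}$. Given independent standard Brownian motions $B_j$, define for active $j$
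$$
\xi_j(t)=\sigma_j\frac{B_j(q_jt)}{q_jt},\qquad t>0.
$$

For the averaged backup let $(\mathcal Kf)(t)=t^{-1}\int_0^tf(u)\,du$. For the refreshed backup let $\mathcal Kf=f$. For fixed finite $p$ put
$$
b_v=C^2\sum_{a:\Delta_{v,a}>0}\frac{V_v^p-Q_{v,a}^p}{p\,V_v^{p-1}\Delta_{v,a}^2}. \tag{8}
$$
Set $b_v=0$ at leaves, for $p=\infty$, and for the schedule (4).

We define processes on the active nodes and pairs by backward recursion. At a leaf, $X_v=\xi_v$. At an internal node,
$$
X_{v,a}=\xi_{v,a}+\gamma\sum_wP(w\mid v,a)\,\mathcal KX_w, \tag{9}
$$
$$
X_v(t)=\begin{cases}\displaystyle\max_{a\in\mathcal A_v^\star}X_{v,a}(t),&p=\infty,\\[2mm]\displaystyle\frac1{m_v}\sum_{a\in\mathcal A_v^\star}X_{v,a}(t)-\frac{b_v}{\sqrt{q_vt}},&\text{otherwise.}\end{cases} \tag{10}
$$

**Theorem 2 (Limit of the root error).** *Use either backup, with a fixed $p\in[1,\infty]$ or the schedule (4). For every instance, the search and the Brownian motions can be coupled so that*
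$$
\widehat V_n-V_o=X_o(n)+o(n^{-1/2})\quad\text{almost surely}.
$$
*Moreover, $\sqrt n(\widehat V_n-V_o)$ converges in distribution to $X_o(1)$, and all its absolute moments converge. In particular,*
$$
\lim_{n\to\infty}\sqrt n\;\mathbb E|\widehat V_n-V_o|=\mathbb E|X_o(1)|.
$$

Let $\varsigma_h^2=\sum_{j:h(j)=h}q_j\sigma_j^2$ be the sampling variance at depth $h$.

**Corollary 1 (Gaussian limit).** *Suppose that $p<\infty$, or that (4) is used, or that $m_v=1$ at every active internal node. Then $X_o(1)\sim\mathcal N(-\beta,\Sigma^2)$. For the averaged backup,*
$$
\beta=\sum_v(2\gamma)^{h(v)}\sqrt{q_v}\,b_v,\qquad \Sigma^2=\sum_{h=0}^H\binom{2h}{h}\gamma^{2h}\varsigma_h^2. \tag{11}
$$
*For the refreshed backup,*
$$
\beta=\sum_v\gamma^{h(v)}\sqrt{q_v}\,b_v,\qquad \Sigma^2=\sum_{h=0}^H\gamma^{2h}\varsigma_h^2. \tag{12}
$$

The binomial factor comes from averaging old child estimates. Consider a single-action chain with zero rewards, whose leaf evaluation is uniform on $\{0,L\}$. For every $p$, (11) gives $\Sigma=\frac L2\gamma^H\binom{2H}{H}^{1/2}$. This is of order $L(2\gamma)^HH^{-1/4}$, although the planner has no decision to make.

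### 4.4 Quantifying Sample Sharing

The *tree planner* uses the rules of Section 3.1, but keys each node by its full state-action history. For a graph node $v$, let $\mathcal C(v)$ be the set of histories ending at $v$. Let $q_u$ be the probability of the history $u$ under $\mu$.

**Theorem 3 (Graph search versus tree search).** *Fix $p<\infty$ and $\gamma>0$. The rescaled root error of the tree planner converges to $\mathcal N(-\beta^{\rm tree},\Sigma^2)$, where $\Sigma^2$ is given by (11) and*
$$
\beta^{\rm tree}=\sum_v(2\gamma)^{h(v)}b_v\sum_{u\in\mathcal C(v)}\sqrt{q_u}\;\ge\;\beta.
$$
*Consequently, on every instance,*
$$
\lim_n\sqrt n\,\mathbb E|\widehat V_n^{\rm graph}-V_o|\le\lim_n\sqrt n\,\mathbb E|\widehat V_n^{\rm tree}-V_o|.
$$
*The inequality is strict exactly when some node with a suboptimal action has at least two histories with $q_u>0$. For $K\ge2$ there is an instance with $H+1$ graph nodes on which the right side is $K^{(H-1)/2}$ times the left side, and both are positive.*

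To first order, merging therefore reduces the exploration bias and leaves the variance unchanged.

### 4.5 The Optimal Asymptotic Constant

Let $G\in[0,L]$ be the discounted return of one trajectory of $\mu$, including its leaf evaluation.

**Theorem 4 (GS-Power-UCT-R).**

*(i) On every instance, $\sqrt n(\widehat V_n-V_o)$ converges in distribution to $\mathcal N(0,\operatorname{Var}G)$, and*
$$
\lim_n\sqrt n\,\mathbb E|\widehat V_n-V_o|=\sqrt{\tfrac2\pi\operatorname{Var}G}\le\frac{L}{\sqrt{2\pi}}.
$$

*(ii) For all $n\ge1$, $\;\sup_{\mathfrak M_0}\mathbb E|\widehat V_n-V_o|\le c\log(en)/\sqrt n$.*

*(iii) If $M\ge2$, every planner that queries the root once per simulation satisfies*
$$
\sup_{\mathfrak M_0}\,\limsup_n\sqrt n\,\mathbb E|\widehat V_n-V_o|\ge\frac L{\sqrt{2\pi}}.
$$

The limit in (i) is that of an oracle that knows the optimal policy $\mu$ and averages $n$ of its returns. The bound $L/\sqrt{2\pi}$ does not involve $H$, $K$, $M$, $C$ or the gaps.

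## 5 Limitations

- **Horizon dependence.** Theorem 1 is sharp in $(n,p,\Delta)$ for fixed $H,K,M,\gamma,C$. The constant from our proof is doubly exponential in $H$. Doubly exponential delays are known for a tree algorithm with the same bonus [9], but we prove no matching bound in $H$.
- **Asymptotic regime.** The limits in Theorems 2, 3 and 4(i) are taken on a fixed instance, and they may describe only large budgets. We report no experiments.
- **Scope.** Theorem 3 concerns finite $p$. We do not study the variants in [1] that merge states across depths.

## 6 Related Work

**MCTS with theoretical guarantees.** The closest work is [1], which builds on [3, 5]; see also [7]. These papers prove polynomial concentration with gap-dependent constants. We take two ideas from [1]. Successive returns along an edge use distinct child counts, and a noise envelope can be propagated pathwise, as in their analysis of full merging. The $O(\log n/n)$ rate discussed by Chang [8] concerns the bias of an estimate, rather than its expected absolute error.

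**Bellman backups and generative-model planning.** MaxUCT [10] combines a max backup with current child values. Painter et al. [13] prove concentration for Bellman backups under Boltzmann selection. Gap-free square-root rates, up to logarithms, are known for other algorithms, such as TrailBlazer with finite successor sets [14] and optimistic value iteration [15]. The latter has polynomial horizon dependence. Theorem 1 determines when the local rule (1) with a power mean achieves such a rate.

**Graph-based planning and old estimates.** Leurent and Maillard [6] prove benefits of merging for optimistic planning in deterministic MDPs. Backups that reuse child values appear in work on transpositions [11]. Yue et al. [12] point out the lag caused by running averages, and compute variances under an independence assumption on the child estimates. Jin et al. [16] observe that the step size $1/k$ can amplify errors exponentially in the horizon. Formula (11) gives the exact amplification for the adaptive search.

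**Asymptotics of bandit algorithms.** For UCB with i.i.d. arms, deterministic limits of the pull counts, equal sharing among tied arms, and central limit theorems are known [17, 18, 19]. Lemma 3 adapts this style of argument to the drifting estimates in a search graph.

## 7 Conclusion

We determined the worst-case rate and the limit law of GS-Power-UCT for every power. The max backup has the minimax rate, while each fixed finite power has worst-case rate $n^{-1/4}$. The limit law measures the gain from merging and leads to a backup with the optimal asymptotic constant. It remains open whether the logarithm in Theorem 4(ii) can be removed while keeping the rule (1) and the limit in Theorem 4(i).

## Appendix A: Standing Assumptions

We use the model of [1], with rewards, evaluations and $C$ divided by the reward bound.

1. The parameters $H,K,M$ are finite. Rewards lie in $[0,1]$ and evaluator samples lie in $[0,L]$.
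2. Each internal pair $(v,a)$ reads an i.i.d. stream of reward-child pairs $(R_i,w_i)$. The two entries of a pair may be dependent.
3. Each leaf $v$ reads an i.i.d. stream of evaluations $Y_i$ with mean $V_v$.
4. All calls are fresh, so these streams are independent.

The centered sums of the streams are
$$
S_{v,a}(k)=\sum_{i\le k}(R_i+\gamma V_{w_i}-Q_{v,a}),\qquad S_v(k)=\sum_{i\le k}(Y_i-V_v).
$$
Each $S_j$ has i.i.d. centered increments of variance $\sigma_j^2$, with values in an interval of length $L$. The number of streams is at most $c$.

## Appendix B: Detailed Proofs

When we say that the last selection of $a$ before count $T$ was made *at count $T'$*, we mean that it occurred on visit $T'+1\le T$. Thus $N_a(T')=N_a(T)-1$. If this number is positive, all actions had been tried and $a$ maximized (1) at count $T'$.

### B.1 Proof of Lemma 1

For $t,k>0$, the arithmetic-geometric mean inequality gives
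$$
Ak^{-1/4}\le\tfrac C2t^{1/4}k^{-1/2}+\tfrac{A^2}{2C}t^{-1/4}.
$$
Hence, at any count $t\le T$ at which all actions have been tried,
$$
I_a(t)\ge V-\Delta_a+\tfrac C2t^{1/4}N_a(t)^{-1/2}-\tfrac{A^2}{2C}t^{-1/4}. \tag{13}
$$

**(i)** Some action $b$ has $N_b(T)\ge(T-1)/K$. Let its last selection be made at count $T'$. Since $T\ge4K$, we have $T'\ge N_b(T')\ge T/(2K)$. Therefore
$$
I_a(T')\le I_b(T')\le V+A(2K/T)^{1/4}+CT^{1/4}(2K/T)^{1/2}\le V+cAT^{-1/4}.
$$
Together with (13), this gives
$$
\tfrac C2\,T'^{1/4}N_a(T')^{-1/2}\le\Delta_a+cA^2T^{-1/4}.
$$
The claim follows from $T'\ge T/(2K)$ and $N_a(T)\ge N_a(T')$.

**(ii)** Let $k=N_a(T)-1$, and assume $k\ge1$. The last selection of $a$ was made at a count $T'\in[k,T]$. Applying (13) to an optimal action gives
$$
V-\tfrac{A^2}{2C}k^{-1/4}\le I_a(T')\le V-\Delta_a+Ak^{-1/4}+CT^{1/4}k^{-1/2}.
$$
Since $k^{-1/4}\le T^{1/4}k^{-1/2}$, we obtain $\Delta_a\le cA^2T^{1/4}k^{-1/2}$. Squaring proves the claim.

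**(iii)** In both cases $\Delta_a\le AN_a(T)^{-1/4}$. Put $y=(T/N_a(T))^{1/4}$ and multiply (i) by $T^{1/2}$. This gives $y^2\le c(Ay+A^2)$, so $y\le cA$. ∎

### B.2 Pathwise Propagation of Errors

The rate (5) can be written as
$$
\rho_{p,\Delta}(k)=k^{-1/2}+\sup_{x\ge\Delta,\;x>0}\min\{1,k^{-1/2}x^{-2}\}\min\{1/p,x\}. \tag{14}
$$
Indeed, the function of $x$ is nondecreasing up to $k^{-1/4}$ and nonincreasing afterwards, so its supremum is attained at $\delta_k$. It follows that $\rho_{p,\Delta}(k)$ is nonincreasing in both $p$ and $k$, that $\sqrt k\,\rho_{p,\Delta}(k)$ is nondecreasing in $k$, and that $k^{-1/2}\le\rho_{p,\Delta}(k)\le2k^{-1/4}$.

In this subsection the power may be any function $p(T)\in[1,\infty]$ of the node count. Fix an instance in $\mathfrak M_\Delta$ and a budget $n\le\infty$. Call a function $\phi$ on the positive integers $k\le n$ an *envelope* if $\phi$ is nonincreasing, $k^{3/4}\phi(k)$ is nondecreasing, and
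$$
\rho_{p(k),\Delta}(k)\le\phi(k)\le2k^{-1/4}.
$$

**Lemma 2 (One node).** *Let $\phi$ be an envelope, and let $A\ge1$ and $T\le n$. If $|e_a(k)|\le A\phi(k)$ for all $a$ and all $1\le k\le N_a(T)$, then $|e_v(T)|\le cA^8\phi(T)$.*

*Proof.* For $T<4K$, use $|e_v(T)|\le L$ and $\phi(T)\ge T^{-1/2}$.

Now let $T\ge4K$, so that Lemma 1 applies with $2A$. Write $N_a$, $\widehat Q_a$, $e_a$ and $p$ for the current values, and put $\omega_a=N_a/T$. The envelope conditions give
$$
|e_a|\le A\,\omega_a^{-3/4}\phi(T). \tag{15}
$$
By Lemma 1(iii), $|e_a|\le cA^4\phi(T)$ whenever $a$ is optimal or $\widehat Q_a\ge V$. Thus
$$
\widehat V\le\max_a\widehat Q_a\le V+cA^4\phi(T).
$$

Fix an optimal action, denoted by $*$. It satisfies $|e_*|\le cA^4\phi(T)$ and $1/\omega_*\le cA^4$. For $p=\infty$, the lower bound follows from $\widehat V\ge\widehat Q_*$. For finite $p$ we claim that
$$
\widehat V\ge\widehat Q_*-\frac1{\omega_*}\Big(\frac LT+\sum_a\omega_a\min\{L/p,(\widehat Q_*-\widehat Q_a)_+\}\Big). \tag{16}
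$$

The claim is trivial if $\widehat Q_*=0$. Otherwise put $z_a=\widehat Q_a/\widehat Q_*$ and $y=\sum_a\omega_a\min\{1,z_a^p\}$, so that $y\in[\omega_*,1]$. Then
$$
\frac{\widehat V}{\widehat Q_*}\ge y^{1/p}\ge1+\frac{\log y}{p}\ge1-\frac{1-y}{p\,\omega_*}.
$$
Moreover,
$$
1-y=\frac\iota T+\sum_a\omega_a(1-z_a^p)_+\le\frac1T+\sum_a\omega_a\min\{1,p(1-z_a)_+\}.
$$
Since $\widehat Q_*\le L$, these two displays prove (16).

Each minimum in (16) is at most $L\min\{1/p,\Delta_a\}+|e_*|+|e_a|$. By (15), $\omega_a|e_a|\le A\phi(T)$. If $\Delta_a>0$, Lemma 1(ii) gives
$$
\omega_a\le T^{-1}+cA^4\min\{1,T^{-1/2}\Delta_a^{-2}\},
$$
and then (14) gives $\omega_a\min\{1/p,\Delta_a\}\le cA^4\phi(T)$. The expression in parentheses in (16) is therefore at most $cA^4\phi(T)$. Multiplying by $1/\omega_*$ completes the proof. ∎

**Proposition 1 (The whole graph).** *Let $\phi$ be an envelope, and put*
$$
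Z=\max\Big\{1,\;\max_j\sup_{k\le n}\frac{|S_j(k)|}{k\,\phi(k)}\Big\}.
$$
*For either backup, every count $k$ attained during the first $n$ simulations satisfies*
$$
|e_v(k)|\le cZ^{8^H}\phi(k),\qquad |e_{v,a}(k)|\le cZ^{8^H}\phi(k).
$$

*Proof.* At a leaf, $|e_v(k)|=|S_v(k)|/k\le Z\phi(k)$. Suppose that all nodes at depth $h+1$ satisfy $|e_w(k)|\le A\phi(k)$ for some $A\ge Z$, and fix a pair $(v,a)$ at depth $h$.

Consider the $\ell$-th transition from $(v,a)$ to a given child $w$. Under either backup, the value attached to it was returned after at least $\ell$ visits to $w$. Its error is therefore at most $A\phi(\ell)$. Hence
$$
|e_{v,a}(k)|\le\frac{|S_{v,a}(k)|}k+\frac{MA}k\sum_{\ell\le k}\phi(\ell)\le(1+4M)A\,\phi(k),
$$
where we used $\phi(\ell)\le(k/\ell)^{3/4}\phi(k)$.

Lemma 2 now gives the node bound at depth $h$, with $cA^8$ in place of $A$. Iterating from depth $H$ to depth $0$ proves the proposition. ∎

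### B.3 Proof of Theorem 1

**Upper bound.** We again allow a count-dependent power. Fix $n<\infty$, and let $\bar\rho$ be any number such that
$$
\rho_{p(k),\Delta}(k)\le(n/k)^{3/4}\bar\rho\qquad\text{for all }k\le n. \tag{17}
$$
In particular, $\bar\rho\ge n^{-1/2}$. For a fixed $p$ we may take $\bar\rho=\rho_{p,\Delta}(n)$. The function
$$
\phi(k)=\min\{2k^{-1/4},\;(n/k)^{3/4}\bar\rho\}
$$
is an envelope, and $\phi(n)\le\bar\rho$.

Put $J=\lfloor\log_2n\rfloor$, and let $d_i=\min\{i,J-i\}$ for $0\le i\le J$. For $k\le n$ with $2^i\le k<2^{i+1}$,
$$
k\phi(k)\ge\min\{k^{3/4},(nk)^{1/4}\}\ge2^{i/2+d_i/4}.
$$
Hoeffding's maximal inequality states that
$$
\mathbb P\Big(\max_{k\le m}|S_j(k)|>u\Big)\le2\exp\Big(-\frac{2u^2}{mL^2}\Big).
$$
Apply it with $m=2^{i+1}$, and sum over blocks and streams. Each value of $d_i$ occurs at most twice, so for $z\ge1$,
$$
\mathbb P(Z>z)\le c\sum_{d\ge0}\exp(-z^22^{d/2}/L^2)\le c\,e^{-z^2/L^2}.
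$$
This bound does not depend on $n$. By Proposition 1,
$$
\mathbb P\big(|\widehat V_n-V_o|>c\,z^{8^H}\bar\rho\big)\le c\,e^{-z^2/L^2},\qquad z\ge1. \tag{18}
$$
This proves (6). Integrating the tail proves the upper bound in (7).

**Lower bound.** We use two instances in which every root action leads to a terminal state.

The first has one action, with a Bernoulli$(1/2)$ reward. Its estimate is a sample mean, whose expected absolute error is at least $n^{-1/2}/c$. This settles the cases $p=\infty$ and $n<4K$.

The second has two actions, with deterministic rewards $1$ and $1-\delta$, where $\delta=\delta_n$. It belongs to $\mathfrak M_\Delta$, and its action estimates are exact. Let $\omega$ be the fraction of the $n$ simulations that select the worse action. Lemma 1(i) with $A=1$, together with $\delta\ge n^{-1/4}$, gives $\omega\ge n^{-1/2}\delta^{-2}/c$. By concavity,
$$
\widehat V_n=\big(1-\omega(1-(1-\delta)^p)\big)^{1/p}\le1-\frac\omega p(1-e^{-p\delta})\le1-\frac\omega2\min\{1/p,\delta\}.
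$$
The error is thus at least a constant times the second term of (14). The two instances together prove the lower bound in (7). ∎

### B.4 Proof of Theorem 2

Fix an instance, and choose $\Delta>0$ such that it lies in $\mathfrak M_\Delta$. In this subsection, implicit constants may depend on the instance, the power and the sample path. We write $f(t)=\widetilde O(t^\alpha)$ if $f(t)=O(t^{\alpha+\epsilon})$ as $t\to\infty$ for every $\epsilon>0$.

We use the Komlós–Major–Tusnády theorem [20]. It states that a random walk with bounded, centered, i.i.d. increments of variance $\sigma^2$ can be coupled with a standard Brownian motion so that $S(k)=\sigma B(k)+O(\log k)$ almost surely. Apply it independently to each $S_j$, and then draw each stream from its conditional law given the increments. All statements below hold almost surely.

For $0<\epsilon<1/4$, the function $\phi(k)=\max\{\rho_{1,\Delta}(k),k^{-1/2+\epsilon}\}$ is an envelope for $n=\infty$. Its variable $Z$ is finite, by the law of the iterated logarithm. Proposition 1 therefore gives, at all nodes and pairs,
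$$
e_v(k)=\widetilde O(k^{-1/2}),\qquad e_{v,a}(k)=\widetilde O(k^{-1/2}). \tag{19}
$$

**Lemma 3 (Limiting allocation).** *At an internal node that is visited infinitely often,*
$$
N_a(T)=\begin{cases}T/m_v+\widetilde O(T^{3/4}),&\Delta_a=0,\\ C^2\Delta_a^{-2}\sqrt T+\widetilde O(T^{1/4}),&\Delta_a>0.\end{cases}
$$

*Proof.* By (19), Lemma 1 applies with one finite $A$ for all $T$. Hence $N_a(T)\asymp T$ for optimal actions, and $N_a(T)\asymp\sqrt T$ for the others. It follows that the last selection of any action before $T$ is made at a count $T'\asymp T$. By (19),
$$
I_a(T)=V-\Delta_a+CT^{1/4}N_a(T)^{-1/2}+\begin{cases}\widetilde O(T^{-1/2}),&\Delta_a=0,\\ \widetilde O(T^{-1/4}),&\Delta_a>0.\end{cases}
$$
In particular, every optimal action has index $V+O(T^{-1/4})$.

Let $a$ and $b$ be optimal. At the last selection of $a$, the inequality $I_a(T')\ge I_b(T')$ gives
$$
N_b(T')^{-1/2}-N_a(T')^{-1/2}\le\widetilde O(T^{-3/4}).
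$$
Both counts are at most $T$, so $N_a(T')-N_b(T')\le\widetilde O(T^{3/4})$. Hence $N_a(T)\le N_b(T)+\widetilde O(T^{3/4})$. The optimal counts sum to $T-O(\sqrt T)$, which proves the first case.

Let $a$ be suboptimal. At its last selection its index is at least that of an optimal action, so
$$
CT'^{1/4}N_a(T')^{-1/2}\ge\Delta_a-\widetilde O(T^{-1/4}).
$$
This gives the upper bound on $N_a(T)$.

The last selection of any optimal action is made at a count $T''=T-O(\sqrt T)$. Comparing indices at that count gives
$$
CT''^{1/4}N_a(T'')^{-1/2}\le\Delta_a+\widetilde O(T^{-1/4}).
$$
Since $N_a(T)\ge N_a(T'')$, the lower bound follows. ∎

Call a continuous function $X$ on $(0,\infty)$ *regular* if $X(t)=O(t^{-3/4})$ as $t\downarrow0$ and, as $t\to\infty$,
$$
X(t)=O\Big(\sqrt{\tfrac{\log\log t}{t}}\Big),\qquad \sup_{|s|\le t^{5/6}}|X(t+s)-X(t)|=\widetilde O(t^{-7/12}).
$$

**Lemma 4 (Sampling a regular function).** *All the processes $\xi_j$, $X_{v,a}$ and $X_v$ are regular.*

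*Moreover, let $X$ be regular, and let $\chi_i\in\{0,1\}$ satisfy $\sum_{i\le n}\chi_i=\lambda n+\widetilde O(n^{3/4})$ with $\lambda>0$. Let $i_n$ be the last $i\le n$ with $\chi_i=1$. Then*
$$
\sum_{i\le n}\chi_iX(i)=\lambda\int_0^nX(t)\,dt+o(\sqrt n),\qquad X(i_n)=X(n)+o(n^{-1/2}).
$$

*Proof.* The function $t^{-1/2}$ is regular. For $B(t)/t$, the two growth conditions follow from the laws of the iterated logarithm at zero and at infinity. The reflection principle and the Borel–Cantelli lemma give
$$
\sup_{|s|\le t^{5/6}}|B(t+s)-B(t)|=\widetilde O(t^{5/12}),
$$
which yields the oscillation condition.

Regularity is preserved by linear combinations and by maxima. The averaging operator preserves both growth conditions. It also satisfies $(\mathcal KX)'=(X-\mathcal KX)/t=\widetilde O(t^{-3/2})$, which gives the oscillation condition. This proves the first assertion.

For the sum, cut $(1,n]$ at the points $t_0=1$ and $t_{l+1}=\min\{n,t_l+\lfloor t_l^{5/6}\rfloor\}$. There are $O(n^{1/6})$ blocks. On block $l$, replacing $X$ by $X(t_l)$ changes the sum and the integral by $\widetilde O(t_l^{5/6-7/12})=\widetilde O(t_l^{1/4})$. After this replacement their difference is
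$$
X(t_l)\sum_{t_l<i\le t_{l+1}}(\chi_i-\lambda)=\widetilde O(t_l^{-1/2}t_l^{3/4})=\widetilde O(t_l^{1/4}).
$$
The interval $(0,1]$ contributes $O(1)$. The total error is $\widetilde O(n^{5/12})=o(\sqrt n)$.

Finally, the partial sums of $\chi$ agree at $i_n$ and at $n$, so $n-i_n=\widetilde O(n^{3/4})$. The last claim follows from the oscillation condition. ∎

The second part of Lemma 4 is deterministic, so it allows any dependence between $\chi$ and $X$.

**Global counts.** Square brackets will denote a quantity after a given number of simulations. For example, $T_v[n]$ is the visit count of $v$, and $e_v[n]=e_v(T_v[n])$. Let $N_{v,a,w}[n]$ count the transitions from $(v,a)$ to $w$.

Lemma 3, and the law of the iterated logarithm for each stream, give
$$
N_{v,a}[n]=\mu(a\mid v)T_v[n]+\widetilde O(n^{3/4}),\qquad N_{v,a,w}[n]=P(w\mid v,a)N_{v,a}[n]+\widetilde O(n^{1/2}).
$$
Both relations are trivial at a node visited finitely often. Also $T_o[n]=n$, and $T_w[n]=\sum_{v,a}N_{v,a,w}[n]$ for $w\ne o$. Forward induction on the depth yields
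$$
T_v[n]=q_vn+\widetilde O(n^{3/4}),\qquad N_{v,a,w}[n]=q_{v,a}P(w\mid v,a)\,n+\widetilde O(n^{3/4}). \tag{20}
$$

An active stream $j$ has therefore been used $k=q_jn+\widetilde O(n^{3/4})$ times. By the coupling and the regularity of $\xi_j$,
$$
\frac{S_j(k)}k=\xi_j(k/q_j)+O\Big(\frac{\log n}n\Big)=\xi_j(n)+o(n^{-1/2}). \tag{21}
$$

We now show by backward induction that every active node satisfies
$$
e_v[n]=X_v(n)+o(n^{-1/2}). \tag{22}
$$
For leaves this is (21).

**Action estimates.** Let $(v,a)$ be active. Its children are then active and satisfy (22). Put $k=N_{v,a}[n]$, and let $\chi_i^w$ indicate that simulation $i$ moves from $(v,a)$ to $w$. A node is updated at most once per simulation, so the value returned on that move is $V_w+e_w[i]$. For the averaged backup,
$$
e_{v,a}[n]=\frac{S_{v,a}(k)}k+\frac\gamma k\sum_w\sum_{i\le n}\chi_i^w\,e_w[i].
$$
For the refreshed backup, the inner sum is replaced by $N_{v,a,w}[n]\,e_w[i_n]$, where $i_n$ is the last simulation that made this move.

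Insert (22) for the children, noting that $\sum_{i\le n}o(i^{-1/2})=o(\sqrt n)$. By (20), Lemma 4 applies with $\lambda=q_{v,a}P(w\mid v,a)$. Since $k=q_{v,a}n(1+\widetilde O(n^{-1/4}))$, we obtain for either backup
$$
e_{v,a}[n]=X_{v,a}(n)+o(n^{-1/2}). \tag{23}
$$

**Node values.** Let $v$ be active and internal. Put $T=T_v[n]$, and use the notation of Lemma 2. Let $\bar e$ be the mean of $e_a$ over the optimal actions. There are four cases.

*Case 1: $V_v=0$.* All actions are optimal, so $b_v=0$. By nonnegativity, all rewards at $v$ vanish and $\gamma V_w=0$ for every child $w$. A leaf of value zero has zero evaluations. Backward induction in (9) and (10) therefore shows that $X_{v,a}\equiv X_v\equiv0$. By (23), $0\le e_v[n]\le\max_ae_a=o(n^{-1/2})$.

*Case 2: $p=\infty$.* By Lemma 3 and (19), every action estimate converges to its target. The maximum is eventually attained at an optimal action, so (22) follows from (23).

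*Case 3: $V_v>0$ and $p$ is fixed and finite.* Lemma 3, (19) and Taylor's formula give
$$
\widehat V^p-V^p=\sum_a\omega_a(\widehat Q_a^p-V^p)-\frac{\iota V^p}T=pV^{p-1}\big(\bar e-b_vT^{-1/2}\big)+\widetilde O(T^{-3/4}).
$$
The map $y\mapsto y^{1/p}$ is smooth at $V^p>0$. Hence $e_v[n]=\bar e-b_vT^{-1/2}+\widetilde O(T^{-3/4})$, and (22) follows from (20) and (23).

*Case 4: $V_v>0$ and $p=p(T)$ is given by (4).* Let $\zeta=\max_{a\in\mathcal A_v^\star}|e_a|$. By (23) and regularity, $\zeta=O(\sqrt{\log\log T/T})$. Thus $p\zeta\to0$ and $p\zeta^2=o(T^{-1/2})$. The suboptimal actions have total weight $O(T^{-1/2})$, and their estimates are eventually below $V$. Therefore
$$
(\widehat V/V)^p=1+\frac pV\sum_{a\in\mathcal A_v^\star}\omega_ae_a+O(p^2\zeta^2+T^{-1/2}).
$$
Take logarithms, divide by $p$, and exponentiate. Since $p\to\infty$,
$$
e_v[n]=\sum_{a\in\mathcal A_v^\star}\omega_ae_a+O(p\zeta^2+T^{-1/2}/p)=\bar e+o(T^{-1/2}).
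$$
This proves (22) in the last case. Taking $v=o$ gives the almost sure approximation.

**Distribution and moments.** By Brownian scaling, the family of processes $t\mapsto\sqrt n\,\xi_j(nt)$ has the same joint law as the family $\xi_j$. This rescaling fixes the function $t^{-1/2}$, and it commutes with $\mathcal K$, with linear combinations and with maxima. Hence $\sqrt n\,X_o(n)$ has the law of $X_o(1)$, which proves convergence in distribution.

Condition (17) holds for every power function with $\bar\rho=\rho_{1,\Delta}(n)\le(1+1/\Delta)n^{-1/2}$. By (18), every moment of $\sqrt n\,|\widehat V_n-V_o|$ is bounded in $n$. Uniform integrability then gives convergence of the absolute moments. ∎

### B.5 Proof of Corollary 1

Under the stated conditions, the recursion (9)–(10) is affine. Unrolling it gives
$$
X_o=\sum_{h=0}^H\gamma^h\,\mathcal K^h\Big[\sum_{j:h(j)=h}q_j\xi_j(t)-t^{-1/2}\sum_{v:h(v)=h}\sqrt{q_v}\,b_v\Big].
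$$
The first inner sum equals $\varsigma_hW_h(t)/t$, where the $W_h$ are independent standard Brownian motions. When $\mathcal K$ is the identity, this proves (12).

For the averaging operator, $\mathcal K[t^{-1/2}]=2t^{-1/2}$. Induction on $h$ and the stochastic Fubini theorem give
$$
\mathcal K^h\Big[\frac{W(t)}t\Big]=\frac1t\int_0^t\frac{\log^h(t/s)}{h!}\,dW(s).
$$
At $t=1$ this is a centered Gaussian variable with variance
$$
\frac1{(h!)^2}\int_0^1\log^{2h}(1/s)\,ds=\binom{2h}h.
$$
This proves (11). ∎

### B.6 Proof of Theorem 3

The tree planner is GS-Power-UCT applied to the MDP whose states are histories. That MDP satisfies our assumptions, so Theorem 2 and Corollary 1 apply to it.

A history $u\in\mathcal C(v)$ has the same values, gaps and stream variances as $v$, and $\sum_{u\in\mathcal C(v)}q_u=q_v$. Hence every $\varsigma_h^2$ is unchanged, and the bias is $\beta^{\rm tree}$.

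We have $\sum_u\sqrt{q_u}\ge\sqrt{q_v}$, with strict inequality exactly when at least two of the $q_u$ are positive. Also $b_v>0$ exactly when $v$ has a suboptimal action. Finally, $\mathbb E|\mathcal N(-\beta,\Sigma^2)|$ is strictly increasing in $\beta\ge0$. This proves the comparison and its equality condition.

For the example, take a chain $s_0,\dots,s_{H-1}$. At $s_h$ with $h<H-1$, each of $K$ actions gives reward zero and leads to $s_{h+1}$. At $s_{H-1}$, two actions give rewards $1$ and $0$ and lead to one terminal state. Then $\Sigma=0$ and $\beta=(2\gamma)^{H-1}C^2/p$. The last internal node has $K^{H-1}$ equally likely histories, so $\beta^{\rm tree}=K^{(H-1)/2}\beta$. ∎

### B.7 Proof of Theorem 4

**(i)** For the schedule (4), every $b_v$ is zero. By Theorem 2 and (12), the limit is a centered Gaussian with variance $\sum_h\gamma^{2h}\varsigma_h^2$.

Let $v_0,\dots,v_\tau$ be a trajectory of $\mu$ that ends at a leaf, with rewards $R^{(h)}$ and leaf evaluation $Y$. Then
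$$
G-V_o=\sum_{h<\tau}\gamma^h\big(R^{(h)}+\gamma V_{v_{h+1}}-V_{v_h}\big)+\gamma^\tau(Y-V_{v_\tau}).
$$
Because $\mu$ selects only optimal actions, these terms are martingale differences. The term at depth $h$ has variance $\gamma^{2h}\varsigma_h^2$. The limiting variance is therefore $\operatorname{Var}G$, which is at most $L^2/4$ since $G\in[0,L]$. Convergence of moments gives the stated constant.

**(ii)** For $k\le n$, (14) gives
$$
\rho_{p(k),0}(k)\le k^{-1/2}+\frac1{p(k)}\le\frac{2\log(en)}{\sqrt k}.
$$
Thus (17) holds with $\bar\rho=2\log(en)/\sqrt n$. Integrating (18) proves the claim.

**(iii)** Let the root have one action. With probability $\theta$, it gives reward $1$ and leads to an absorbing state with reward $1$ and evaluator value $L$. Otherwise it gives reward $0$ and leads to a terminal state. Then $V_o=\theta L$, and $n$ simulations reveal only $n$ independent Bernoulli$(\theta)$ variables.

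We use Le Cam's theorem that superefficiency occurs only on a null set [21, 22]. In the Bernoulli model it states that every sequence of estimators satisfies
$$
\limsup_n\sqrt n\,\mathbb E_\theta|\widehat\theta_n-\theta|\ge\sqrt{2\theta(1-\theta)/\pi}
$$
for Lebesgue-almost every $\theta\in(0,1)$. Apply it to $\widehat\theta_n=\widehat V_n/L$, and let $\theta$ tend to $1/2$ outside the exceptional set. ∎
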